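# The Matched B-Learner: Minimax Rates for Sharp and Valid Bounds on Heterogeneous Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Under hidden confounding, observational data only bound the conditional average treatment effect (CATE). The B-Learner of Oprescu et al. (2023) estimates the sharp bounds with a bias of the order of a product of propensity and outcome errors plus a squared quantile error. We give a pseudo-outcome, built from three nearby units, in which the product is replaced by terms that vanish as the units coincide. Under Hölder smoothness and a regular covariate distribution, the resulting learner is polynomially faster whenever the product term alone limits the B-Learner. It attains the oracle rate exactly when any estimator can. We prove that its exponent is minimax whenever the propensity and outcome smoothness are at most one, and for higher smoothness outside one explicit region. We also construct a confidence bound that is valid with no assumption on the quantiles or their estimates. Its excess has the same exponent, with the smoothness $\beta$ of the target replaced by $\min(\beta,2)$, and this cap is unavoidable.

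## 1. Introduction

Treatment decisions for individuals often rest on observational data, in which unrecorded variables may affect both treatment and outcome. A sensitivity model limits their influence and yields an interval of possible effects at each covariate value. Estimates of its endpoints should be *sharp*, meaning close to the truth. They should also be *valid*, meaning that they err on the cautious side when part of the model is wrong.

The main theorem of Oprescu et al. (2023) addresses both goals. It bounds the bias of their pseudo-outcome by $|\hat e-e||\hat\rho-\rho|+(\hat q-q)^2$, where $e$ is the propensity score, $\rho$ a modified outcome regression and $q$ a conditional quantile. Suppose the bound and these three nuisances have Hölder smoothness $\beta,\gamma_e,\gamma_\rho,\gamma_q$ in dimension $d$. Their Corollary 3 then gives the rate exponent
$$\min\Big\{\frac{\beta}{2\beta+d},\ \frac{\gamma_e}{2\gamma_e+d}+\frac{\gamma_\rho}{2\gamma_\rho+d},\ \kappa_q\Big\},\qquad \kappa_q=\frac{2\gamma_q}{2\gamma_q+d}.\tag{1}$$
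The theorem also shows that quantile errors are conservative, up to a product term. That term involves the regression at the *wrong* quantile, which need not be smooth.

We strengthen both parts. For sharpness, we improve the middle term of (1), show that the other two exponents cannot be improved, and find the exact condition for the oracle rate. For validity, we obtain uniform pointwise coverage using smoothness only of the true $e$, $\rho$ and bound, and we determine what this protection costs.

**Related work.** The sharp bounds are due to Dorn and Guo (2023) and Dorn et al. (2021). To our knowledge, (1) is the best published exponent for estimating them as functions.

More is known without confounding. Kennedy et al. (2024) found the oracle threshold and pointwise minimax rates for the CATE, and Liu and Neykov (2026) treat global losses. Hou and Li (2026) found the pointwise exponent when the covariate density has no smoothness. We show that estimating the bounds can be strictly harder than estimating the CATE.

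Our estimator builds on the higher-order corrections and close pairs of Robins et al. (2008). Combining close pairs with coarser polynomial interpolation is due to Aronow and Lopatto (2026) and Dobriban et al. (2026). From Aronow and Lopatto we also take three lower-bound devices: a rough design that lets perturbations depend on the sample positions, cardinal polynomials, and representation costs.

We further use duality in the spirit of Donoho and Liu (1991), moment matching as in Lepski et al. (1999), and fine random perturbations as in Robins and Ritov (1997). Requiring coverage on a large class and accuracy on a subclass follows Cai and Low (2004) and Armstrong and Kolesár (2018). That nonnegative kernels cannot exploit more than two derivatives is classical.

## 2. Background and setup

We observe $n$ independent copies of $(X,A,Y)$, with $X\in[0,1]^d$, $A\in\{0,1\}$ and $Y=Y(A)\in[-1,1]$. Let $e(x)=P(A=1\mid X=x)$. In the marginal sensitivity model (Tan, 2006), conditioning also on the hidden confounder changes the odds of treatment by a factor in $[\Lambda^{-1},\Lambda]$. We fix $\Lambda>1$ and study the sharp upper bound $\tau(x)$ on the CATE. The lower bound is handled by negating $Y$.

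**Notation.** We write $|x|$ for the maximum norm, $\mathcal X$ for the support of $X$, and $Pf=\mathbb Ef(X)$. The $\gamma$-Hölder norm is the largest of the sup norms of the derivatives of order less than $\gamma$ and the $(\gamma+1-\lceil\gamma\rceil)$-Hölder constants of the highest ones. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or on the law within its class.

### 2.1 Identification of sharp bounds

A sign change lets us treat the two arms alike. Put $S=(2A-1)Y$, $\alpha=\Lambda/(\Lambda+1)$, $\lambda=\Lambda-\Lambda^{-1}$ and
$$R(s,q)=\Lambda^{-1}s+(1-\Lambda^{-1})\{q+(\Lambda+1)(s-q)_+\}.$$
Let $F(\cdot\mid x,a)$ be the conditional distribution function of $S$, and let $q_a(x)$ be its $\alpha$-quantile. Define $\rho_a(x)=\mathbb E[R(S,q_a(x))\mid X=x,A=a]$.

**Result 1** (Dorn et al., 2021; Oprescu et al., 2023, Result 1). *The sharp upper bound is*
$$\tau(x)=\mathbb E[S\mid X=x]+(1-e(x))\rho_1(x)+e(x)\rho_0(x).$$

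Differentiating in $q$ shows that using a putative quantile $\bar q_a$ raises $\rho_a$ by
$$\Delta_a(x)=\lambda\int_{q_a(x)}^{\bar q_a(x)}\{F(s\mid x,a)-\alpha\}\,ds\ \ge0.\tag{2}$$
It therefore raises $\tau$ to $\bar\tau=\tau+(1-e)\Delta_1+e\Delta_0$. We write $\Delta=\Delta_0+\Delta_1$.

### 2.2 Properties of bound estimates

Fix $\beta,\gamma_e,\gamma_\rho,\gamma_q>0$ and a sufficiently large constant $L$. A function on $\mathcal X$ is *$\gamma$-smooth* if it extends to $[0,1]^d$ with $\gamma$-Hölder norm at most $L$.

**Assumption 1** (class $\mathcal P$).

1. $X$ has density at most $L$, and $P(|X-x|\le r)\ge r^d/L$ for all $x\in\mathcal X$ and $r\le1$.
2. $1/L\le e\le1-1/L$.
3. $e$ is $\gamma_e$-smooth, $\rho_0$ and $\rho_1$ are $\gamma_\rho$-smooth, and $\tau$ is $\beta$-smooth.

**Assumption 2** (subclass $\mathcal P_q$). In addition, $q_0$ and $q_1$ are $\gamma_q$-smooth. The conditional density of $S$ is at most $L$, and it is at least $1/L$ within distance $1/L$ of $q_a(x)$.

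The class $\mathcal P$ allows discrete outcomes and arbitrarily rough quantiles. Neither class asks for a smooth covariate density. The design condition and the lower bound on the outcome density are standard conditions for the nuisance rates that are taken as given in (1).

Let $x_0$ be the center of the cube. Let $\mathcal P^\circ\subset\mathcal P$ consist of the laws for which $x_0$ is interior in the following sense: for every $r\le1/2$, each of the $2^d$ axis-parallel cubes with side $r$ and a vertex at $x_0$ has probability at least $r^d/L$.

**Sharp estimates.** The minimax risk is
$$\mathcal R_n=\inf_{\hat\tau}\sup_{\mathcal P_q}\big\{\mathbb E\|\hat\tau-\tau\|_{L_2(P)}^2\big\}^{1/2}.$$

**Valid estimates.** A statistic $U$ is *uniformly valid* if $P(U\ge\tau(x_0))\ge0.95$ for every law in $\mathcal P^\circ$. Its best possible excess when the quantiles are regular is
$$\mathcal V_n=\inf_{U\text{ uniformly valid}}\ \sup_{\mathcal P_q\cap\mathcal P^\circ}\mathbb E\,(U-\tau(x_0))_+.$$

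## 3. The Matched B-Learner: Pseudo-Outcome Regression on Nearby Triples

Take putative nuisances $\bar e\in(0,1)$, $\bar\rho_a$ and $\bar q_a$. For unit $i$, with all functions evaluated at $X_i$, set
$$R_i=R(S_i,\bar q_{A_i}),\quad I_i=\frac{A_i}{\bar e},\quad J_i=\frac{1-A_i}{1-\bar e},\quad V_i=I_i(R_i-\bar\rho_1),\quad W_i=J_i(R_i-\bar\rho_0).$$
The B-Learner's pseudo-outcome is $\phi_i=S_i+(1-A_i)\bar\rho_1+A_i\bar\rho_0+(1-\bar e)V_i+\bar eW_i$.

**Definition 1** (Matched pseudo-outcome). For three units, let $\Omega_1=I_2J_3$, $\Omega_2=I_1J_3$ and
$$\Psi=\sum_{(i,j)=(1,2),(2,1)}\Big[J_3\{I_j\phi_i-(I_i-1)V_j-(J_j-1)W_i\}-(I_j-J_j)C_i\Big].$$
Here $C_i=(J_i-1)W_3$ if $\gamma_\rho\ge\gamma_e$, and $C_i=(J_3-1)W_i$ otherwise.

**Scales.** Write $\gamma'=\gamma\wedge1$ and
$$\Gamma_2=\gamma_e+\gamma_\rho,\quad \Gamma_3=2\gamma_e+\gamma_\rho,\quad \sigma_2=\gamma_e'+\gamma_\rho',\quad \sigma_3=\gamma_e'\vee\gamma_\rho'.$$
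Let $\kappa=\kappa(\beta)$ be the unique solution of
$$\kappa\Big(2+\frac d\beta\Big)+\xi_2+\xi_3=1,\qquad \xi_j=\frac{(d\kappa-\Gamma_j)_+}{\sigma_j}.\tag{3}$$
Since $\xi_2<1$ and $\sigma_3\xi_3=(\sigma_2\xi_2-\gamma_e)_+\le\gamma_\rho'\xi_2$, we have $\xi_3\le\xi_2$. Set
$$\epsilon=n^{-\kappa},\qquad r=\epsilon^{1/\beta},\qquad \ell=n^{-1/d},\qquad t_j=n^{-\xi_j/d}.$$
Then $\ell/r\to0$, and $\mu_n:=nt_2^dt_3^d$ equals $\epsilon^{-2}r^{-d}$.

**Nuisance estimation.** Fit quantile estimates $\bar q_a=\hat q_a\in[-1,1]$ on half the sample, by any method. Everything else uses the other half.

Let $D$ be the dimension of the space of polynomials of degree less than $\gamma_e\vee\gamma_\rho$. A *block* for unit 1 consists of three sets of $D$ units within distance $\ell$ of $X_1$. The second set must be treated and the third untreated. In the coordinates $(X-X_1)/\ell$, each set must have Vandermonde determinant at least a small constant $c_0$ in absolute value. Interpolating $A$ on the first set and $R$ on the other two gives polynomial estimates of $(e,\rho_1,\rho_0)$.

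A *match* is an ordered tuple of distinct units. It consists of units $1,2,3$ with $|X_j-X_1|\le t_j\ell$ for $j=2,3$, followed by seven blocks for unit 1.

The block estimates are noisy, so we avoid dividing by them. Let $\Pi=\prod_{i\le3}\bar e(X_i)(1-\bar e(X_i))$. Both $\Pi\Psi$ and $\Pi\Omega_i$ have degree at most two in each $\bar e(X_j)$ and are affine in $\bar\rho$. They are therefore polynomials of degree at most seven in these values. In each monomial, replace the $k$th factor by its estimate from block $k$, and call the results $\tilde\Psi$ and $\tilde\Omega_i$. These are bounded. For functions $K$ and $f$, define
$$\hat\Psi(K)=\sum_{\text{matches}}K(X_1)\tilde\Psi,\qquad \hat\Omega(K,f)=\sum_{\text{matches}}K(X_1)\sum_{i=1}^2\tilde\Omega_if(X_i).$$

**Algorithm 1** (The Matched B-Learner).

*Sharp output.*

1. Find the polynomial $f$ of degree less than $\beta$ such that $\hat\Psi(K)=\hat\Omega(K,f)$ whenever $K(y)$ is such a polynomial times $1\{|y-x|\le r\}$.
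2. Return $\hat\tau(x)=f(x)$, clipped to $[-2,2]$. Return $0$ if there is no unique solution.

*Valid output.*

1. Compute the scales with $\beta\wedge2$ in place of $\beta$.
2. For each of the $2^d$ cubes $Q$ with side $r$ and vertex $x_0$, let $K_Q(y)=\exp\{-\operatorname{dist}(y,Q)/\ell\}$.
3. Find a convex combination $K$ of the $K_Q$ with $\hat\Omega(K,y-x_0)=0\in\mathbb R^d$ and $\hat\Omega(K,1)>0$.
4. Return $U=\min\{2,\ \hat\Psi(K)/\hat\Omega(K,1)+C_0\epsilon\}$. Return $2$ if no such $K$ exists.

## 4. Theoretical properties of the Matched B-Learner

Proofs are in the appendices.

### 4.1 Pseudo-outcome properties

Define the nuisance errors
$$g=\frac e{\bar e}-1,\qquad h=\frac{1-e}{1-\bar e}-1,\qquad v=\rho_1+\Delta_1-\bar\rho_1,\qquad w=\rho_0+\Delta_0-\bar\rho_0.$$
A subscript $i$ on these functions or on $\bar\tau$ means evaluation at $X_i$.

**Theorem 1** (Pseudo-outcome bias). *For any fixed putative nuisances,*
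$$\begin{aligned}\mathbb E[\Psi-\Omega_1\bar\tau_1-\Omega_2\bar\tau_2\mid X_1,X_2,X_3]={}&(1+h_3)\{(g_1-g_2)(v_1-v_2)+(h_1-h_2)(w_1-w_2)\}\\&+(g_2-h_2)c_1+(g_1-h_1)c_2,\end{aligned}$$
*where $c_i=(1+h_3)h_i(w_i-w_3)$ if $\gamma_\rho\ge\gamma_e$, and $c_i=w_i(h_i-h_3)$ otherwise.*

The corresponding bias of $\phi_i$ is $g_iv_i+h_iw_i$. Here each second-order term is a product of two increments, and each third-order term contains one increment. The bias is zero when the three covariates coincide, however wrong $\bar e$ and $\bar\rho$ are.

### 4.2 Second-stage estimators

Let $\mathcal Q_n=\sup_{x\in\mathcal X}\{\mathbb E\Delta(x)^2\}^{1/2}$ measure the error of $\hat q$.

**Theorem 2** (Sharp and valid rates). *For suitable constants $c_0,C_0$, all large $n$ and any quantile estimator:*

*(a) On $\mathcal P$, $\ \sup_{x\in\mathcal X}\{\mathbb E(\hat\tau(x)-\tau(x))^2\}^{1/2}\lesssim n^{-\kappa(\beta)}+\mathcal Q_n$.*

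*(b) $U$ is uniformly valid, and on $\mathcal P^\circ$, $\ \mathbb E(U-\tau(x_0))_+\lesssim n^{-\kappa(\beta\wedge2)}+\mathcal Q_n$.*

*Moreover, there is a quantile estimator with $\mathcal Q_n\lesssim n^{-\kappa_q}$ on $\mathcal P_q$.*

**Comparison with the B-Learner.** By (3), $\kappa(\beta)\ge\min\{\beta/(2\beta+d),(\gamma_e+\gamma_\rho)/d\}$. So $\kappa(\beta)\wedge\kappa_q$ is never below (1). It is strictly larger whenever the middle term of (1) is the unique minimum. For example, with $d=4$, $\beta=2$, $\gamma_e=\gamma_\rho=1/2$ and $\gamma_q=1$, the rate improves from $n^{-1/5}$ to the oracle rate $n^{-1/4}$.

### 4.3 Optimality

Let $\kappa_2(\beta)$ solve (3) with $\xi_3$ deleted. Put $\bar\kappa=\kappa$ if $\gamma_e\vee\gamma_\rho\le1$, and $\bar\kappa=\kappa_2$ otherwise.

**Theorem 3** (Lower bounds). *For every $\eta>0$,*
$$\mathcal R_n\gtrsim n^{-\min\{\bar\kappa(\beta),\,\kappa_q\}-\eta},\qquad \mathcal V_n\gtrsim n^{-\min\{\bar\kappa(\beta\wedge2),\,\kappa_q\}-\eta}.$$
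*Also $\mathcal R_n\gtrsim n^{-\beta/(2\beta+d)}$ and $\mathcal V_n\gtrsim n^{-(\beta\wedge2)/(2(\beta\wedge2)+d)}$.*

The exponents in Theorems 2 and 3 agree whenever $\gamma_e\vee\gamma_\rho\le1$ or $\xi_3=0$. This includes all cases with $d\le2$ or $\gamma_e\ge2$. The next three corollaries follow by comparing exponents.

**Corollary 1** (Exact condition for the oracle rate). *For all smoothness levels, $\mathcal R_n\asymp n^{-\beta/(2\beta+d)}$ if and only if*
$$\gamma_e+\gamma_\rho\ge\frac{d\beta}{2\beta+d}\quad\text{and}\quad\gamma_q\ge\frac{d\beta}{2\beta+2d}.\tag{4}$$

**Corollary 2** (The price of validity). *If $\beta>2$ and (4) holds, then $\mathcal R_n\asymp n^{-\beta/(2\beta+d)}$ but $\mathcal V_n\asymp n^{-2/(4+d)}$.*

Thus, beyond two derivatives, no procedure is both uniformly valid under arbitrary quantiles and accurate at the oracle rate under smooth ones.

**Corollary 3** (Rough nuisances). *If $\gamma_e=\gamma_\rho=s\le1$, the minimax exponent of $\mathcal R_n$ is*
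$$\min\Big\{\frac1{2+d/\beta},\ \frac2{2+d/\beta+d/(2s)},\ \frac5{2+d/\beta+3d/(2s)},\ \kappa_q\Big\}.$$

**Comparison with unconfoundedness.** The exponent $\kappa_2$ is the one Hou and Li (2026) found for the CATE. When $\Lambda=1$ and $s\le1$, it is also attainable under our design condition. Use pairs as matches, with $\Psi=(A_1-A_2)(Y_1-Y_2)$ and $\Omega_i=A_i(1-A_{3-i})$. The bias is then a product of increments of $e$ and $\rho_0$, and the proof of Theorem 2(a) applies with $t_3=1$.

The third term of Corollary 3 falls below the first two when $6s(2+d/\beta)<d$. In that range the bounds are polynomially harder to estimate than the CATE, for every $\Lambda>1$ and however smooth the quantiles are.

## 5. Conclusion

Matching nearby units improves both the sharpness and the validity guarantees of the B-Learner. It gives the exact condition for the oracle rate, and our lower bound shows that uniform validity caps the usable smoothness at two.

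Some questions remain open. Our exponents need not match when $\gamma_e\vee\gamma_\rho>1$ and $\xi_3>0$. Below the oracle threshold the lower bounds lose a factor $n^{\eta}$, and they use supports with small gaps, as those of Kennedy et al. (2024) do. The learner uses known class parameters and specific estimates of $e$ and $\rho$. We have not studied its finite-sample performance.

## A. Proofs of the upper bounds

### A.1 Proof of Theorem 1

Given the covariates, the units are independent. The conditional means of $I_i,J_i,V_i,W_i$ are
$$1+g_i,\qquad 1+h_i,\qquad (1+g_i)v_i,\qquad (1+h_i)w_i.$$
Since $(1-\bar e)(1+g)=1-e+g$ and $\bar e(1+h)=e+h$, the mean of $\phi_i$ is $\bar\tau_i+g_iv_i+h_iw_i$. The expression in braces in Definition 1 therefore has mean
$$(1+g_j)\bar\tau_i+g_i(1+g_j)(v_i-v_j)+(h_i-h_j)w_i+(g_j-h_j)h_iw_i.$$
Multiply by $1+h_3$ and sum over both orders. The first term gives $\sum_i\mathbb E[\Omega_i\mid X_1,X_2,X_3]\,\bar\tau_i$. The next two give the products of increments. The last combines with the mean of $-(I_j-J_j)C_i$, because $(1+h_3)h_iw_i-\mathbb E[C_i\mid X_1,X_2,X_3]=c_i$ for either choice of $C_i$. ∎

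### A.2 Sums over matches

In this subsection we condition on $\hat q$. Write $K^*(y)=\sup_{|y'-y|\le\ell}|K(y')|$. We use the fact that polynomials of fixed degree with unit coefficient norm have uniformly small sublevel sets $\{|f|\le c\}\cap[-1,1]^d$ as $c\to0$. This follows from compactness, since their zero sets are null.

**Lemma 1.** *For small $c_0$, large $n$ and nonrandom bounded $K$ and $f$:*

*(i) $\mathbb E\hat\Omega(K,f)=\iint K(y)f(y')\,\nu(dy,dy')$, where $\nu$ is a positive measure on $\{(y,y')\in\mathcal X^2:|y-y'|\le\ell\}$ whose first marginal is $\asymp\mu_nP$.*

*(ii) $\mathbb E\hat\Psi(K)-\mathbb E\hat\Omega(K,\tau)=O(\epsilon\mu_nP|K|)+\mathcal D(K)$, where $|\mathcal D(K)|\lesssim\mu_nP(K^*\Delta)$. If $K^*\le3K$, then $\mathcal D(K)\ge0$.*

*(iii) If a function $H$ of a match satisfies $|H|\le K(X_1)\le1$, then $\operatorname{Var}(\sum_{\rm matches}H)\lesssim\mu_nPK$.*

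*Proof.* **Counting.** Fix $X_1=y_1\in\mathcal X$. A given set of $D$ units lies within $\ell$ of $y_1$ and has the required treatments with probability $\asymp n^{-D}$. Given this event, its rescaled covariates have bounded density. So the determinant condition holds with conditional probability at least $1/2$ when $c_0$ is small.

The expected counting measure of $(X_1,X_2,X_3)$ over matches is therefore comparable to
$$n^3\,1\{|y_2-y_1|\le t_2\ell,\ |y_3-y_1|\le t_3\ell\}\,P(dy_1)P(dy_2)P(dy_3).\tag{5}$$
By Assumption 1, each marginal of (5) is $\asymp\mu_nP$.

**Averaging the blocks.** Given the three units and the match event, the seven blocks are i.i.d., with a law that depends only on $y_1$. Let $(\bar e,\bar\rho_1,\bar\rho_0)$ be the means of their polynomial estimates. Averaging over the blocks turns $\tilde\Psi$ and $\tilde\Omega_i$ into $\Pi\Psi$ and $\Pi\Omega_i$ at these nuisances, so Theorem 1 applies.

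Here $\bar e$ is an average of interpolants of $e$, and $\bar\rho_a$ is an average of interpolants of $\rho_a+\Delta_a$. Interpolation reproduces Taylor polynomials and is a bounded operator in the rescaled coordinates. So a $\gamma$-smooth function, $\gamma\in\{\gamma_e,\gamma_\rho\}$, leaves a residual $z$ that satisfies, within distance $\ell$ of $y_1$,
$$|z(y)|\lesssim\ell^\gamma,\qquad|z(y)-z(y')|\lesssim\ell^\gamma(|y-y'|/\ell)^{\gamma'}.\tag{6}$$
Thus $\bar e$ is bounded away from 0 and 1 on that part of $\mathcal X$, and it has Lipschitz constant $O(1/\ell)$. It follows that $g$ and $h$ obey (6) with $\gamma=\gamma_e$. In particular, $\omega_i:=\Pi\,\mathbb E[\Omega_i\mid X_1,X_2,X_3]\asymp1$. This proves (i).

**Bias.** The right side of Theorem 1 is linear in $(v,w)$. Split $v$ and $w$ into the residuals of $\rho_a$ and those of $\Delta_a$. By (6) and $t_2\le t_3$, the first part contributes
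$$O(\ell^{\Gamma_2}t_2^{\sigma_2}+\ell^{\Gamma_3}t_3^{\sigma_3})=O(\epsilon).$$

Each interpolation node has conditional density $O(n)$ with respect to $P$. So the mean interpolant of $\Delta_a$ is $O(\bar\Delta(y_1))$, where $\bar\Delta(y_1)=n\int_{|y-y_1|\le\ell}\Delta\,dP$. The terms involving $\Delta$ therefore total
$$\sum_{i\le2}\omega_i(\bar\tau-\tau)(y_i)+O(\ell^{\gamma_e})\Big\{\sum_{i\le3}\Delta(y_i)+\bar\Delta(y_1)\Big\}.$$
Let $\mathcal D(K)$ be the integral of this expression, times $K(y_1)$, against the expected counting measure. The marginals of (5) and Fubini's theorem give the bound on $|\mathcal D(K)|$. Since $\bar\tau-\tau\ge\Delta/L$, for $K\ge0$ they also give
$$\mathcal D(K)\ge\mu_n\{cP(K\Delta)-C\ell^{\gamma_e}P(K^*\Delta)\}.$$
This proves (ii).

**Variance.** Set $H=0$ on tuples that are not matches. Disjoint tuples are independent, and two overlapping tuples have covariance at most $\mathbb E|HH'|$. There are $O(n^j)$ tuples that overlap a given one and contain $j$ new units. For both tuples to be matches, every new unit must lie within $3\ell$ of $X_1$, which has probability $O(n^{-j})$. So the variance is $\lesssim\mathbb E\sum|H|\lesssim\mu_nPK$. ∎

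### A.3 Proof of Theorem 2

**Part (a).** Let $Q=\{y:|y-x|\le r\}$, and let $b$ be the vector of monomials of degree less than $\beta$ in $(y-x)/r$. Assumption 1 and the sublevel-set fact give
$$\int_Q(\vartheta^\top b)^2\,dP\asymp r^d|\vartheta|^2.\tag{7}$$
Let $\hat M_{jk}=\hat\Omega(b_j1_Q,b_k)$. By Lemma 1(i),
$$\vartheta^\top(\mathbb E\hat M)\vartheta\ge(c-C\ell/r)\,\epsilon^{-2}|\vartheta|^2.$$
By Lemma 1(iii), the entries of $\hat M$ have variance $O(\epsilon^{-2})$. Hence $\|\hat M^{-1}\|\lesssim\epsilon^2$ outside an event of probability $O(\epsilon^2)$.

Let $f^*$ be the Taylor polynomial of $\tau$ at $x$, so that $|\tau-f^*|\lesssim\epsilon$ within distance $2r$ of $x$. The coefficient vector of $f-f^*$ is $\hat M^{-1}$ applied to the residuals $\hat\Psi(K)-\hat\Omega(K,f^*)$, for $K=b_j1_Q$. Given $\hat q$, each residual has variance $O(\epsilon^{-2})$ and mean $O(\epsilon^{-1}+\mu_nP(K^*\Delta))$. By Jensen's inequality, its unconditional second moment is $O(\epsilon^{-2}+\epsilon^{-4}\mathcal Q_n^2)$.

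On the exceptional event, clipping bounds the error by 4, because $|\tau|\le2$. The mean squared error is therefore $O(\epsilon^2+\mathcal Q_n^2)$.

**Part (b).** We have $K_Q^*\le3K_Q$ and $PK_Q\asymp PK_Q^{1/2}\asymp r^d$. Also, when $|y-y'|\le\ell$,
$$K_Q(y)(1+|y'-x_0|/r)^2\lesssim K_Q(y)^{1/2}.\tag{8}$$
Let $f$ be a coordinate of $(y-x_0)/r$, with its sign chosen so that $f\ge0$ on $Q$. The cube $Q$ has mass $\gtrsim r^d$ and the density is bounded, so $\int_Qf\,dP\gtrsim r^d$. For $|y-y'|\le\ell$, the negative part of $K_Q(y)f(y')$ is $O(\ell/r)K_Q(y)^{1/2}$. Thus $\mathbb E\hat\Omega(K_Q,f)\gtrsim\epsilon^{-2}$, and likewise $\mathbb E\hat\Omega(K_Q,1)\gtrsim\epsilon^{-2}$.

By (8) and Lemma 1(iii), the same bounds hold for the statistics themselves with probability $1-O(\epsilon^2)$. On that event, each open orthant contains one of the vectors $\hat\Omega(K_Q,y-x_0)$. No hyperplane separates these vectors from the origin, so a combination $K=\sum_Qa_QK_Q$ as in the algorithm exists.

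Let $f^*$ be the Taylor polynomial of $\tau$ at $x_0$ of degree less than $\beta\wedge2$. Then $\hat\Omega(K,f^*)=\tau(x_0)\hat\Omega(K,1)$. Apply Lemma 1 and (8) to each $K_Q$ to obtain
$$\frac{\hat\Psi(K)}{\hat\Omega(K,1)}-\tau(x_0)=\frac{\sum_Qa_Q\{\mathcal D(K_Q)+\zeta_Q\}}{\hat\Omega(K,1)},\qquad\mathbb E\zeta_Q^2\lesssim\epsilon^{-2}.$$
Every $\mathcal D(K_Q)$ is nonnegative, so the right side is at least $-C\epsilon^2\max_Q|\zeta_Q|$. Chebyshev's inequality gives the required coverage for large $C_0$. The excess bound follows from $\mathbb E\mathcal D(K_Q)\lesssim\epsilon^{-2}\mathcal Q_n$ and $U\le2$.

**Quantile estimation.** Let $r_q=n^{-1/(2\gamma_q+d)}$ and $\delta=r_q^{\gamma_q}$. Let $b$ now collect the monomials of degree less than $\gamma_q$ in $(y-x)/r_q$. Minimize
$$\sum_i1\{A_i=a,\ |X_i-x|\le r_q\}\,R(S_i,\vartheta^\top b(X_i))$$
over vectors $\vartheta$ with entries in $\delta\mathbb Z\cap[-L-1,L+1]$. Return the intercept, clipped to $[-1,1]$.

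Let $\vartheta_0$ be the lattice point nearest to the Taylor coefficients of $q_a$. Under Assumption 2, the quantity (2) is $\asymp(\bar q_a-q_a)^2$ for bounded $\bar q_a$. Suppose $|\vartheta-\vartheta_0|=j\delta$. By (7) at radius $r_q$, each loss difference has mean at least $r_q^d\delta^2(cj^2-C)$. It is bounded and has second moment $O(r_q^d\delta^2j^2)$.

Since $nr_q^d\delta^2=1$, Bernstein's inequality shows that for large $j$ the point $\vartheta$ is selected with probability at most $e^{-cj^2}$. Summing over the lattice gives $\mathbb E(\hat q_a(x)-q_a(x))^4\lesssim\delta^4$. Hence $\mathcal Q_n\lesssim\delta^2=n^{-\kappa_q}$. ∎

## B. Proof of the lower bounds

The scales $\epsilon,r,\ell$ and the auxiliary symbols are chosen afresh in this appendix.

### B.1 A family of laws

**Outcomes.** Let $S$ take values in $[-\alpha,1-\alpha]$. Fix two closed subintervals, one on each side of 0 and neither containing it. On their union the functions $1$, $1\{s\le0\}$, $s$ and $R(s,0)$ are linearly independent, because $\lambda>0$. So there are bounded functions $\psi_0,\psi_1,\psi_2$ supported there that integrate to zero and are biorthogonal to $1\{s\le0\}$, $s$, $R(s,0)$, in that order.

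For $\theta=(u,v_0,v_1)$, $e=1/2+u$ and real $\zeta$, define a density of $z=(A,S)$ by
$$\begin{aligned}f_{\theta,\zeta}(1,s)&=e\{1+v_1\psi_2(s)\}+\{\zeta-(1-e)v_1-ev_0\}\psi_1(s),\\ f_{\theta,\zeta}(0,s)&=(1-e)\{1+v_0\psi_2(s)\}.\end{aligned}\tag{9}$$
For small parameters this density lies in $[1/4,1]$ and has propensity $e$. It also has $q_a=0$, $\rho_a=\rho^\circ+v_a$ and $\tau=\tau^\circ+\zeta$, for constants $\rho^\circ$ and $\tau^\circ$.

Two identities express a change in $\zeta$ through changes in the nuisances. The first follows by differentiating (9):
$$\partial_\zeta f=(e\,\partial_u-1)\,\partial_{v_1}f.\tag{10}$$
For the second, set
$$\mathsf k(e,u')=-\frac{e(1-e)}2\Big(\frac{(1-e)^2}{1-e-u'},\ \frac{e^2}{e+u'}\Big).$$
The two fractions sum to $1+u'^2/\{e(1-e)\}+O(u'^3)$. So moving $e$ by $u'$ and $(v_0,v_1)$ by $v'\mathsf k(e,u')$ changes $f$ to
$$f+u'f^{(1)}+v'f^{(2)}+\tfrac12v'\{u'^2+O(u'^3)\}\,\partial_\zeta f,\tag{11}$$
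where $f^{(1)}$ and $f^{(2)}$ do not depend on $(u',v')$.

**Covariates.** Fix integers $k_2\ge k_3\ge0$ and $M\ge1$. Implied constants may depend on these integers, but the value required of $L$ will not. Let $1/\ell$ and $N\ge3$ be odd integers.

Divide $[0,1]$ into intervals of length $\ell$, and shrink each about its center by the factor $2^{-1/(k_2+1)}$. These are the level-0 intervals. To pass to the next level, divide each interval into $N$ equal parts and shrink them in the same way. Let $\mathcal K$ be the union of the level-$k_2$ intervals, which has length $1/2$, and put $\mathcal X=\mathcal K^d$. A product of level-$k$ intervals is a *level-$k$ island*.

We claim that $\mathcal K\cap[y-r,y+r]$ has length at least $r/6$ for $y\in\mathcal K$ and $r\le1$. Take the smallest interval of length at least $r$ in the nested chain containing $y$, starting from $[0,1]$. If it is at the last level, the claim is immediate. Otherwise, let its parts have length $\varpi$. Then $[y-r,y+r]$ contains at least $\max(1,r/\varpi-2)\ge r/(3\varpi)$ whole children, and each carries length at least $\varpi/2$ of $\mathcal K$. This proves the claim.

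The set $\mathcal K$ contains $1/2$ and is symmetric about it. Hence every density proportional to a function $p:\mathcal X\to[1,3]$ meets the design conditions of $\mathcal P^\circ$.

**Nuisance functions.** A *cell* is a cube of the grid with side $\ell$. For a function $\varphi$ on the part of $\mathcal X$ in one cell, let $\|\varphi\|_\gamma$ be the infimum of the Hölder norms of its extensions supported inside that cell. Taylor's theorem gives $\|\varphi\|_\infty\lesssim\ell^\gamma\|\varphi\|_\gamma$.

A *level-$k$ step function* is constant on each level-$k$ island. Suppose $\varphi$ is one, and $B$ is smooth with $j$th derivatives $O(\ell^{-j})$ for $j\ge0$. Smooth cutoffs in the gaps between islands give
$$\|B\varphi\|_\gamma\lesssim\ell^{-\gamma}N^{k\gamma}\|\varphi\|_\infty.\tag{12}$$

Put $\|\theta\|=\max(\|u\|_{\gamma_e},\|v_0\|_{\gamma_\rho},\|v_1\|_{\gamma_\rho})$. Let $\Xi$ be the set of pairs $(p,\theta)$ on the cell with $1\le p\le3$ and $\|\theta\|\le1$. When $k_3\ge1$, we also require $u$ to be a level-$k_2$ step function. Extensions from different cells have disjoint supports, so they join into functions whose Hölder norms are bounded by an absolute constant.

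### B.2 Two priors on one cell

Fix $B$ as in (12), and let $\bar n=2^{d+1}n$. For $t\in[0,1]$, let $\mathbb Q_{p,\theta,t}$ be the law of the Poisson process on the cell with intensity $\bar n\,p(x)f_{\theta(x),\,t\epsilon B(x)}(z)$, $x\in\mathcal X$.

**Lemma 2.** *Let $k_2\ge1$, and let $k_3=0$ if $\gamma_e\vee\gamma_\rho>1$. Suppose $\nu:=n\ell^d\le1$ and $\epsilon\mathsf C\to0$, where*
$$\mathsf C=N^{2M}\big(\ell^{-\Gamma_2}N^{\sigma_2k_2}+1\{k_3\ge1\}\,\ell^{-\Gamma_3}N^{\sigma_3k_3}\big).$$
*Then there are finitely supported priors $\pi_0,\pi_1$ on $\Xi$ whose mixtures have squared Hellinger distance*
$$H^2\Big(\int\mathbb Q_{p,\theta,0}\,d\pi_0,\int\mathbb Q_{p,\theta,1}\,d\pi_1\Big)\lesssim\nu\epsilon^2N^{-d(k_2+k_3)}+\nu^M.$$

*Proof.* **Step 1: duality.** Take likelihood ratios with respect to the Poisson process of constant intensity $\bar n/4$. They are bounded below by a positive constant and bounded in $L_2$. It therefore suffices to bound the $L_2$ distance $\mathsf d$ between their convex hulls at $t=0$ and at $t=1$.

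Suppose $\mathsf d>0$. Separate the hulls by a unit vector in $L_2$ and subtract a constant from it. This gives a statistic $F$ with $\|F\|_2\lesssim1$ whose mean $G(p,\theta,t)$ satisfies $G(p,\theta,0)\le0$ and $G(p,\theta,1)\ge\mathsf d$ throughout $\Xi$. Each path $t\mapsto G(p,\theta,t)$ has a zero, so
$$\mathsf d\le\mathsf G:=\sup|G|\le\sup|\partial_tG|.\tag{13}$$

**Step 2: derivatives in the nuisances.** Let $F_m$ be $F$ on configurations of $m$ points, and let $f_i$ be the density (9) at $x_i$. Then
$$G=\exp\Big(-\bar n\!\int p\Big)\sum_m\int g_m(x)\prod_ip(x_i)\,dx,\qquad g_m(x)=\frac{\bar n^m}{m!}\int F_m(x,z)\prod_if_i(z_i)\,dz.$$
For a set $E$ of configurations $x=(x_1,\dots,x_m)$ with relative volume $|E|$, Cauchy–Schwarz gives
$$\frac{\bar n^m}{m!}\int_E\int|F_m|\,dz\,dx\lesssim\{(C\nu)^m|E|/m!\}^{1/2}.\tag{14}$$
So the terms with $m>M$ contribute $O(\nu^{M/2})$ to both $G$ and $\partial_tG$.

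For fixed $t$, the sum over $m\le M$, without the exponential factor, is a polynomial of degree at most $3M$ in $(p,\theta)$. It is $O(\mathsf G')$ on the ball $\Xi$, where $\mathsf G'=\mathsf G+\nu^{M/2}$. Restrict it to the span of finitely many bounded directions through the center $(2,0)$. All norms on polynomials of fixed degree in a fixed number of variables are equivalent. So its derivatives in unit directions at $(0,\theta)$ are also $O(\mathsf G')$.

Differentiating $m$ times in $p$ at $p=0$ isolates the symmetric function $g_m$. Hence, for $m\le M$, $j\le3$, $|p_i|\le1$ and directions $\varphi_l$ in the space of $\theta$,
$$\Big|\int\prod_ip_i(x_i)\ \partial_{\varphi_1}\cdots\partial_{\varphi_j}g_m(x)\,dx\Big|\lesssim\mathsf G'\prod_l\|\varphi_l\|.\tag{15}$$

Say that a direction depending on $x$ has *cost* $c$ if it equals $\int\prod_ip_i^\omega(x_i)\,\varphi^\omega\,\mu(d\omega)$, where $|p_i^\omega|\le1$ and $\int\|\varphi^\omega\|\,d|\mu|\le c$. Complex coefficients are allowed. By multilinearity, (15) holds for such directions with costs in place of norms.

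Let $\varsigma_k$ assign independent random signs to the level-$k$ islands. Then $\mathbb E\,\varsigma_k(x_i)\varsigma_k(y)$ is the indicator of the island containing $x_i$. By (12), this indicator has cost $O(\ell^{-\gamma}N^{k\gamma})$ in a coordinate of smoothness $\gamma$.

Let $l_{ij}$ be the deepest level at which $x_i$ and $x_j$ share an island, and call the array $(l_{ij})$ the *type* of $x$. There are $O(1)$ types. Since $1\{l_{ij}\ge k\}=\mathbb E\,\varsigma_k(x_i)\varsigma_k(x_j)$, the bound (15) also holds for the integral over a single type. Under the uniform law and given $x_i$, the levels $l_{ij}$, $j\ne i$, are independent, with $\Pr(l_{ij}\ge k)=N^{-dk}$.

**Step 3: the derivative in $t$.** We have $\partial_tg_m=\epsilon\sum_iB(x_i)\Upsilon_i$, where $\Upsilon_i$ is $g_m$ with $f_i$ replaced by $\partial_\zeta f$. We will declare some types *bad*, with total relative volume $O(N^{-d(k_2+k_3)})$. For every other type we will show
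$$\Big|\int_{\rm type}\sum_iB(x_i)\Upsilon_i\prod_jp(x_j)\,dx\Big|\lesssim\mathsf C\mathsf G'.\tag{16}$$

Suppose $\chi$ and $\tilde\chi$ equal 1 at $x_i$ and 0 at the other sample points. Then (10) gives
$$\Upsilon_i=\{e(x_i)\,\partial^u_\chi-1\}\,\partial^{v_1}_{\tilde\chi}g_m,\tag{17}$$
where superscripts name the coordinate being moved. Bounded factors such as $e(x_i)$ and $B(x_i)$ can be absorbed into $p_i$ in (15).

*Case 1: $\gamma_e\vee\gamma_\rho>1$.* Call a type bad if $\sum_{j\ne i}l_{ij}\ge k_2$ for some $i$. These types have volume $O(N^{-dk_2})$.

On any other type, apply (17) to each $i$. In a coordinate with $\gamma\le1$, use the indicator of the level-$k_2$ island of $x_i$. In a coordinate with $\gamma>1$, use
$$\chi(y)=\prod_{j\ne i}\frac{\langle y-x_j,\,x_i-x_j\rangle}{\|x_i-x_j\|_2^2}.$$
Rescale the cell to unit size, so that $|x_i-x_j|\gtrsim N^{-l_{ij}-1}$. On $\{\delta\le|y|\le1\}$, the function $y/\|y\|_2^2$ agrees with the Fourier transform of a measure of total variation $O(1/\delta)$. To see this, cut it into smooth dyadic pieces. By scaling, the piece at radius $2^{-k}$ contributes $O(2^k)$.

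Exponentials in $x_i-x_j$ factorize. So by (12), $\chi$ has cost $\lesssim\ell^{-\gamma}\prod_{j\ne i}N^{l_{ij}+1}\le\ell^{-\gamma}N^{k_2+M}$. The product of the two costs in (17) is $O(\mathsf C)$, which proves (16).

*Case 2: $\gamma_e\vee\gamma_\rho\le1$.* Call $i$ and $j$ *twins* if $l_{ij}=k_2$. A type is bad if it has two distinct twin pairs, or a twin pair $\{i,j\}$ with $\sum_{k\ne i,j}l_{ik}\ge k_3$. These types have volume $O(N^{-2dk_2}+N^{-d(k_2+k_3)})$, as required.

For a unit without a twin, use (17) with level-$k_2$ indicators. The cost is $O(\ell^{-\Gamma_2}N^{\sigma_2k_2})$. It remains to treat a type with exactly one twin pair, say $\{1,2\}$, and $\sum_{j\ge3}l_{1j}<k_3$.

Make the move (11) pointwise, with $u'=a_1\varphi_1+a_2\varphi_2$ and $v'=a_3\varphi_3$. Let $\mathsf T(\varphi_1,\varphi_2,\varphi_3)$ be the derivative $\partial_{a_1}\partial_{a_2}\partial_{a_3}g_m$ at zero. Because (11) has no second-order terms,
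$$\mathsf T=\sum_i(\varphi_1\varphi_2\varphi_3)(x_i)\Upsilon_i+\sum_{i,j,k\text{ distinct}}\varphi_1(x_i)\varphi_2(x_j)\varphi_3(x_k)\,T_{ijk},\tag{18}$$
where $T_{ijk}$ does not depend on the directions. The chain rule also gives
$$\mathsf T=\big(\partial^u_{\varphi_1}\partial^u_{\varphi_2}\partial^v_{\varphi_3\mathsf k}+\partial^u_{\varphi_1}\partial^v_{\varphi_2\varphi_3\mathsf k'}+\partial^u_{\varphi_2}\partial^v_{\varphi_1\varphi_3\mathsf k'}+\partial^v_{\varphi_1\varphi_2\varphi_3\mathsf k''}\big)g_m.\tag{19}$$
Here $\mathsf k,\mathsf k',\mathsf k''$ are $\mathsf k(e(\cdot),u')$ and its derivatives at $u'=0$. They are bounded level-$k_2$ step functions, and $\mathsf k$ is a constant plus $O(\ell^{\gamma_e})$.

Let $j_1\ge j_2\ge j_3$ be one plus the three largest of the $l_{1j}$, $j\ge3$, with missing values taken as zero. Then $j_1\le k_2$ and $j_1+j_2+j_3\le k_3+2$. Let $\chi_a$ be the indicator of the level-$j_a$ island of $x_1$. That island contains the twins and at most $a-1$ other points. Put
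$$\delta_1=\chi_1-\chi_2,\qquad\delta_2=\chi_2-\chi_3,\qquad\delta_3=\chi_3.$$
Among the sample points, $\delta_1$ is nonzero on at most one. The functions $\delta_1$ and $\delta_2$ together are nonzero on at most two, and both vanish at the twins.

Let $\mathcal I$ be the set of triples in $\{1,2,3\}^3$ with at most one 1 and at least one 3. The tensor $\chi_1^{\otimes3}=(\delta_1+\delta_2+\delta_3)^{\otimes3}$ vanishes on triples of distinct sample points. So does each of its terms indexed outside $\mathcal I$. Hence (18) gives
$$\sum_{(a,b,c)\in\mathcal I}\mathsf T(\delta_a,\delta_b,B\delta_c)=B(x_1)\Upsilon_1+B(x_2)\Upsilon_2+\sum_{i\ge3}Z_iB(x_i)\Upsilon_i,$$
where the $Z_i$ are bounded constants determined by the type. The last sum involves only units without twins, which we have already handled.

We bound the left side using (19) and (12). For $(a,b,c)\in\mathcal I$ we have $j_a+j_b+j_c\le k_3+2$. The costs are as follows.

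- The constant part of $\mathsf k$ in the first term costs $O(\ell^{-\Gamma_3}N^{\sigma_3(k_3+2)})$.
- The rest of the first term costs $O(\ell^{-2\gamma_e}N^{\gamma_e(k_3+2)}\cdot\ell^{\gamma_e-\gamma_\rho}N^{\gamma_\rho k_2})$.
- The other three terms cost $O(\ell^{-\Gamma_2}N^{\sigma_2k_2})$.

Since $k_3\le k_2$, each cost is $O(\mathsf C)$. This proves (16).

**Step 4: conclusion.** Apply (14) to the bad types and (16) to the others. By (13),
$$\mathsf G\lesssim\epsilon\mathsf C(\mathsf G+\nu^{M/2})+\epsilon\{\nu N^{-d(k_2+k_3)}\}^{1/2}+\nu^{M/2}.$$
Since $\mathsf G$ is finite and $\epsilon\mathsf C\to0$, the term $\epsilon\mathsf C\mathsf G$ can be moved to the left side. This bounds $\mathsf d$ and proves the lemma. ∎

### B.3 Proof of Theorem 3

The Poisson processes below have mean size at least $2n$, so they contain at least $n$ points with probability $1-o(1)$. Selecting $n$ of the points at random gives an i.i.d. sample from the normalized intensity. Total variation bounds for the Poisson mixtures therefore transfer to samples of size $n$, up to $o(1)$.

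Let $\beta_*=\beta$ when bounding $\mathcal R_n$, and $\beta_*=\beta\wedge2$ when bounding $\mathcal V_n$. Set $\epsilon=cn^{-\kappa'}$ and $r=n^{-\kappa'/\beta_*}$, where $c$ is small and $\kappa'$ is chosen below. A *bump* at $x\in\mathcal X$ is $B(y)=B_0((y-x)/r)$. Here $B_0$ is smooth, takes values in $[0,1]$, equals 1 on $[-1,1]^d$ and vanishes outside $[-2,2]^d$.

**Step 1: hiding a bump.** We give two constructions in which switching between $\zeta=0$ and $\zeta=\epsilon B$ changes the law of the sample by at most $1/3$ in total variation.

In the first, $X$ is uniform on the cube, $\theta=0$ and $\kappa'=\beta_*/(2\beta_*+d)$. The squared Hellinger distance is $O(nr^d\epsilon^2)=O(c^2)$.

The second applies when $\bar\kappa=\bar\kappa(\beta_*)<\beta_*/(2\beta_*+d)$. Evaluate $\xi_2$ and $\xi_3$ at $\bar\kappa$, setting $\xi_3=0$ if $\gamma_e\vee\gamma_\rho>1$. Then $\xi_2>0$. Take any $\kappa'\in(\bar\kappa,\beta_*/d)$. For small $\eta>0$, choose
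$$M=\lceil3+1/\eta\rceil,\qquad\ell\asymp n^{-(1+\eta)/d},\qquad N\asymp n^{\eta/(dM)},\qquad k_j=\lceil M\xi_j/\eta\rceil.$$
Then $\ell/r\to0$ and $\mathsf C\lesssim n^{\bar\kappa+C\eta}$, with $C$ independent of $\eta$. So $\epsilon\mathsf C\to0$ when $\eta$ is small.

Use the priors of Lemma 2 independently in the $O(nr^d/\nu)$ cells that meet the bump, and take $(p,\theta)=(1,0)$ elsewhere. Squared Hellinger distance is subadditive over independent cells, so the total is
$$\lesssim n^{1-\kappa'(2+d/\beta_*)-\xi_2-\xi_3}+n\nu^{M-1}\to0.$$

**Step 2: estimation.** Place bumps at $\asymp r^{-d}$ points of $\mathcal X$ that are $5r$ apart, and switch each on or off separately. No cell meets two bumps, and all the resulting laws lie in $\mathcal P_q$. Each switch changes $\tau$ by $\gtrsim\epsilon^2r^d$ in squared $L_2(\mathcal X)$ norm, and the covariate densities are bounded below on $\mathcal X$.

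Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if neighboring vertices of a hypercube of laws are within $1/2$ in total variation, then at some vertex any estimator misses at least a quarter of the coordinates in expectation. Applied to our mixtures, it gives $\mathcal R_n\gtrsim\epsilon$.

**Step 3: validity.** Suppose two mixtures are within $1/2$ in total variation. Suppose the first is supported on $\mathcal P_q\cap\mathcal P^\circ$ with $\tau(x_0)=\tau^\circ$, and the second on $\mathcal P^\circ$ with $\tau(x_0)=\tau^\circ+\epsilon$. Any uniformly valid $U$ then satisfies $U\ge\tau^\circ+\epsilon$ with probability at least $0.45$ under the first mixture. So $\mathcal V_n\gtrsim\epsilon$.

For $\beta\le2$, a single bump at $x_0$ provides such mixtures. For $\beta>2$ we have $\epsilon=cr^2$, and the bump is too steep to be $\beta$-smooth. We replace each law containing it by a nearly indistinguishable mixture of laws with rough quantiles.

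First we arrange that $v_a-\epsilon B$ has bounded $\gamma_\rho$-Hölder norm under the alternative. In the first construction, take $v_0=v_1=\epsilon B$, which leaves the order of the Hellinger bound unchanged. In the second, (12) gives $\|\epsilon B\|_{\gamma_\rho}\lesssim\epsilon\mathsf C\to0$ in every cell.

Next put
$$J(y)=c\|y-x_0\|_2^2-\epsilon+\epsilon B(y),\qquad\vartheta(y)=\{2J(y)/\lambda\}^{1/2}.$$
We have $J\ge0$, because $B=1$ wherever $\|y-x_0\|_2\le r$. Partition the cube into pieces of probability at most $n^{-3}$. In both arms, add $\pm\vartheta(y)\psi_0(s)$ to the conditional density of $S$, with independent fair signs across pieces. With probability at least $1-1/n$, no two observations share a piece. So the law of the sample changes by at most $1/n$ in total variation.

For small $c$ these are densities, and near zero their distribution functions equal $\alpha\pm\vartheta+s$. The quantiles move to $\mp\vartheta$. The propensity and the conditional means of $S$ and $R(S,0)$ do not change. By (2), each $\rho_a$ falls by $\lambda\vartheta^2/2=J$, whatever the signs. Hence
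$$\tau=\tau^\circ+\epsilon-c\|y-x_0\|_2^2,\qquad\rho_a=\rho^\circ+(v_a-\epsilon B)+\epsilon-c\|y-x_0\|_2^2.$$
All these laws lie in $\mathcal P^\circ$, so $\mathcal V_n\gtrsim\epsilon$ in this case too.

Steps 2 and 3 give the last two bounds of Theorem 3 with the first construction. With the second, they give the bounds involving $\bar\kappa$, since $\kappa'$ can be arbitrarily close to $\bar\kappa$.

**Step 4: the quantile term.** Fix $\eta>0$ and $M=\lceil3+1/\eta\rceil$. Let $X$ be uniform on the support built with $k_2=0$ and $\ell\asymp n^{-(1+\eta)/(2\gamma_q+d)}$. Let $e=1/2$, and let $S$ be uniform in the control arm. Put $\delta=c\ell^{\gamma_q}$, with $c$ small depending on $M$.

Give each cell a label $j\in\{0,\dots,2M\}$. In a cell with label $j$, let the treated arm have density
$$f_j(s)=1+\tfrac12\cos(\pi s/\delta)\,1\{0\le s\le2M\delta\}-\delta j\,\psi_0(s)+\tfrac12\lambda\delta^2j^2\,\psi_2(s).$$
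On $[0,2M\delta]$, its distribution function is $\alpha-\delta j+s+\frac\delta{2\pi}\sin(\pi s/\delta)$. So $q_1=\delta j$, which is $\gamma_q$-smooth by (12). The mean of $S$ does not depend on $j$, and (2) gives
$$\rho_1=\text{const}+\lambda\delta^2\pi^{-2}\,1\{j\text{ odd}\}.$$

Draw the labels independently from the Binomial$(2M,1/2)$ law, conditioned to be even under one prior and odd under the other. Both priors are supported on $\mathcal P_q\cap\mathcal P^\circ$. Under each, $\tau$ is a constant, and the two constants differ by $\lambda\delta^2/(2\pi^2)$. The two label distributions have equal moments up to order $2M-1$.

In one cell, let $\mathcal L_j$ be the Poisson likelihood ratio of label $j$ to label 0. Under label 0,
$$\mathbb E\,\mathcal L_j\mathcal L_{j'}=\exp\Big\{n\ell^d\int\frac{(f_j-f_0)(f_{j'}-f_0)}{f_0}\Big\}.$$
The exponent is a quadratic polynomial in $j$, of size $O(n\ell^d\delta^2)=O(n^{-\eta})$. Integrate both labels against the difference of the priors. All powers of the exponent below $M$ vanish. So the mixture likelihoods have squared $L_2$ distance $O(n^{-\eta M})$.

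The even mixture likelihood is at least $2^{1-2M}$, because of its atom at $j=0$. The same bound therefore holds for squared Hellinger distance. Its sum over the $O(n^{1+\eta})$ cells tends to zero.

The two-point testing bound and the first paragraph of Step 3 now give $\mathcal R_n,\mathcal V_n\gtrsim\delta^2\asymp n^{-(1+\eta)\kappa_q}$. Since $\eta$ is arbitrary, Theorem 3 follows. ∎
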